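# Local Stability of Sinkhorn with Memory for the Control-affine Schrödinger Bridge Problem: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn with memory is a recursion for computing control-affine Schrödinger bridges whose input and noise channels differ. Bondar, Eldesoukey, Chen and Halder proved it locally stable in Hilbert's projective metric, using a quasilinear comparison principle, Aronson's Gaussian bounds, and both parts of the Birkhoff–Bushell theorem. We give a short proof that invokes none of these. The main simplification is that the log-ratio of two solutions of the nonlinear backward equation solves a linear equation with no reaction term. The proof also removes two hypotheses, a sign condition on the reaction rate and a smallness condition on the perturbation, and it gives a smaller asymptotic error bound.

## I. Introduction

This note concerns a numerical scheme for the control-affine Schrödinger bridge problem (CASBP):

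$$
\begin{aligned}
&\inf_{\boldsymbol u}\ \int_{t_0}^{t_1}\mathbb E\Big[q(t,x)+\tfrac12\|\boldsymbol u\|_2^2\Big]\,\mathrm dt\\
&\text{subject to}\quad \mathrm dx=(f+g\boldsymbol u)\,\mathrm dt+\sigma\,\mathrm d\boldsymbol w,\qquad x(t_0)\sim\rho_0,\quad x(t_1)\sim\rho_1 .
\end{aligned}\tag{1}
$$

Here $f,g,\sigma$ depend on $(t,x)$, and $\boldsymbol w$ is a standard Wiener process.

*Channel mismatch:* Fix $\lambda>0$ and put

$$\Sigma:=\sigma\sigma^\top,\qquad W:=\lambda gg^\top-\Sigma .$$

If $W=0$, the optimality conditions for (1) reduce to two linear PDEs coupled only at the endpoints, and the Sinkhorn recursion is a contraction in Hilbert's metric [3]. If $W\ne0$, the backward PDE is nonlinear and its solution enters the coefficients of the forward PDE. Each backward pass must then be stored for the forward pass that follows.

*Related works:* Teter and Halder [2] derived these PDEs and suggested such a recursion. Bondar, Eldesoukey, Chen and Halder developed it and proved its local stability [1, Theorem 4]. Theirs is the only earlier proof we know. From it we keep the splitting of the forward error into an input part and a memory part, the use of Duhamel's formula for the latter, and the final scalar recursion.

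Our other devices are also known. The maximum principle argument is classical [9]. Eldesoukey, Chen and Halder [4] apply a maximum principle to the difference of two Hamilton–Jacobi–Bellman (HJB) equations for mean-field bridges. The contraction of positive kernels is due to Birkhoff [5]. Obtaining such bounds by differentiating along a path goes back at least to Nussbaum [6]; see also [7] and, for matrices, [8, Theorem 9.17].

*Contributions:* We prove the stability theorem from three short estimates, as summarized in Table I. One hypothesis that disappears is the sign condition $q_\varphi+q/\lambda\ge0$, which is reported to fail in the numerical example of [1, Sec. V].

**Table I.** Ingredients of the two proofs.

| Step | In [1] | Here |
|---|---|---|
| Backward pass | homogeneity, quasilinear comparison under a sign condition, Birkhoff–Bushell | maximum principle for one linear equation |
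| Forward pass, fixed memory | Aronson's bounds, projective diameter, Birkhoff–Bushell | one derivative |
| Change of memory | Duhamel; error $\log\frac{1+\alpha}{1-\alpha}$ if $\alpha<1$ | Duhamel; error $2\log(1+\alpha)$ for all $\alpha$ |

*Organization:* Sec. II fixes notation and Sec. III recalls the recursion. Sec. IV contains the proof. Sec. V works out an explicit example, and Sec. VI concludes.

## II. Preliminaries

Let $D\subset\mathbb R^n$ be compact with nonempty interior, and let $K_+:=\{u\in L^\infty(D):\inf u>0\}$, with extrema taken in the essential sense. Hilbert's projective metric on $K_+$ is

$$d_{\rm H}(u,\tilde u):=\operatorname{osc}\log(u/\tilde u),\qquad \operatorname{osc}h:=\sup_D h-\inf_D h .$$

It satisfies the triangle inequality, and directly from the definition,

$$d_{\rm H}(\rho/u,\rho/\tilde u)=d_{\rm H}(u,\tilde u)\qquad\forall\rho\in K_+ .\tag{2}$$

We write $B_r(u)$ for the closed ball of radius $r$ about $u$, and $\kappa_{\rm H}(\mathcal G)$ for the least Lipschitz constant of a map $\mathcal G:K_+\to K_+$.

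The norm $\|\cdot\|_\infty$ is a supremum over space, and also over time for time-dependent fields. Vectors carry the Euclidean norm. The matrix $W$ may carry any norm dominating the operator norm, and Hessians then carry its dual. The Frobenius norm serves for both.

## III. The CASBP and Sinkhorn Recursion with Memory

### A. The Backward and Forward Equations

For a positive function $\varphi(t,x)$, let

$$f_\varphi:=W\nabla\log\varphi,\qquad q_\varphi:=\tfrac12\langle\nabla\log\varphi,W\nabla\log\varphi\rangle .$$

The recursion is built from the equations for the Schrödinger factors [2, Theorem 2]:

$$\partial_t\varphi+\langle\nabla\varphi,f+f_\varphi\rangle+\tfrac12\langle\Sigma,\operatorname{Hess}\varphi\rangle-\Big(\frac q\lambda+q_\varphi\Big)\varphi=0,\tag{3}$$

$$\partial_t\widehat\varphi=\mathcal L_\varphi\widehat\varphi:=-\nabla\cdot\big(\widehat\varphi(f+f_\varphi)\big)+\tfrac12\sum_{i,j}\partial_{x_ix_j}(\Sigma_{ij}\widehat\varphi)-\Big(\frac q\lambda+q_\varphi\Big)\widehat\varphi .\tag{4}$$

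A *trajectory* is a positive solution of (3). On a function of $(t,x)$, the subscripts $0$ and $1$ denote evaluation at $t_0$ and $t_1$.

Put $\psi:=\log\varphi$. Dividing (3) by $\varphi$ and using $\varphi^{-1}\operatorname{Hess}\varphi=\operatorname{Hess}\psi+\nabla\psi\nabla\psi^\top$ gives the equivalent HJB equation

$$\partial_t\psi+\langle f,\nabla\psi\rangle+\tfrac\lambda2\|g^\top\nabla\psi\|_2^2+\tfrac12\langle\Sigma,\operatorname{Hess}\psi\rangle=q/\lambda .\tag{5}$$

### B. Standing Conventions

As in [1], we work with smooth coefficients and classical solutions on $[t_0,t_1]\times D$, with $\Sigma\succ0$ and $\rho_0,\rho_1\in K_+$. Conditions on $\partial D$ are left implicit in [1], so we specify what we use.

For (3), we allow a periodic box, or a boundary condition that prescribes $\langle\gamma,\nabla\log\varphi\rangle$. Here $\gamma$ is an outward field: $x-s\gamma\in D$ for small $s>0$, and $\langle\gamma,\nabla\beta\rangle>0$ on $\partial D$ for some $\beta\in C^2(D)$. This includes Neumann and Robin conditions on a smooth domain, with $\beta$ a defining function, and on a box, with $\beta$ the squared distance to the center. In the periodic case every point is interior and we set $\beta=0$. Remark 1 covers any other convention under which the argument of [1] applies.

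For (4), the boundary condition is linear, homogeneous, and common to the trajectories considered. Let $\Gamma_\varphi$ be the Green function, and write

$$(\Gamma_\varphi^{t\to t_1}u)(x):=\int_D\Gamma_\varphi(t_1,x,t,y)u(y)\,\mathrm dy,\qquad \mathcal F_\varphi:=\Gamma_\varphi^{t_0\to t_1}.$$

We use Duhamel's formula in the same form as [1]. If $w$ satisfies the boundary condition and $R:=\partial_tw-\mathcal L_\varphi w$ is bounded, then

$$w_1=\mathcal F_\varphi w_0+\int_{t_0}^{t_1}\Gamma_\varphi^{t\to t_1}R(t,\cdot)\,\mathrm dt .\tag{6}$$

### C. The Recursion

Given $\varphi_1$, solve (3) backward to obtain its trajectory $\varphi$ and $\mathcal B(\varphi_1):=\varphi_0$. Sinkhorn with memory [1, Algorithm 1] is

$$\varphi_1^{(j+1)}=\mathcal T(\varphi_1^{(j)}),\qquad \mathcal T(\varphi_1):=\frac{\rho_1}{\mathcal F_\varphi(\rho_0/\varphi_0)} .\tag{7}$$

## IV. Analysis of the Recursion

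Let $\varphi_1^*$ be a fixed point of $\mathcal T$, with trajectory $\varphi^*$. Put $v:=\rho_0/\varphi_0^*$, and let $\widehat\varphi^*$ solve $\partial_t\widehat\varphi^*=\mathcal L_{\varphi^*}\widehat\varphi^*$ with $\widehat\varphi_0^*=v$.

Let $V$ be a set of trajectories containing $\varphi^*$. We assume the following for every $\varphi\in V$, with finite constants independent of $\varphi$.

- **B1.** $0<m\le\Gamma_\varphi(t_1,x,t_0,y)\le M$ for $x,y\in D$.
- **B2.** $\|\Gamma_\varphi^{t\to t_1}u\|_\infty\le\ell\|u\|_\infty$ for $t\in[t_0,t_1]$ and $u\in L^\infty(D)$.
- **B3.** $\|\nabla\log(\varphi/\varphi^*)\|_\infty\le c_1$ and $\|\operatorname{Hess}\log(\varphi/\varphi^*)\|_\infty\le c_2$.
- **B4.** $\|\nabla\log\varphi\|_\infty\le c_3$.
- **B5.** $\|\widehat\varphi^*\|_\infty\le A_0\|v\|_\infty$ and $\|\nabla\widehat\varphi^*\|_\infty\le A_1\|v\|_\infty$.

These are the assumptions of [1, Proposition 3], restricted to the instances we need. See Remark 2 concerning B3. Define

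$$Z:=c_1\|\nabla\cdot W\|_\infty+(c_2+c_1c_3)\|W\|_\infty,$$

$$\alpha:=\frac{\ell\,(t_1-t_0)\,\big(A_1c_1\|W\|_\infty+A_0Z\big)\|v\|_\infty}{m\int_Dv}.\tag{8}$$

Thus $\alpha$ is the constant $\alpha_{\mathcal F}(\widehat\varphi_0^*)$ of [1].

### A. The Backward Map $\mathcal B$

**Proposition 1** (Nonexpansiveness). *Any two trajectories satisfy $d_{\rm H}(\varphi_0,\tilde\varphi_0)\le d_{\rm H}(\varphi_1,\tilde\varphi_1)$.*

*Proof.* Let $h:=\log(\varphi/\tilde\varphi)$ and $\mu:=f+\frac\lambda2gg^\top\nabla\log(\varphi\tilde\varphi)$. Subtracting the two copies of (5) gives

$$\mathcal Ah:=\partial_th+\langle\mu,\nabla h\rangle+\tfrac12\langle\Sigma,\operatorname{Hess}h\rangle=0 .$$

This equation has no reaction term, so the claim is the weak maximum principle, whose proof we include. Take $C>\sup\mathcal A\beta$ and $\delta>0$. Then $k:=h-\delta\big(\beta+C(t_1-t)\big)$ satisfies $\mathcal Ak>0$. Suppose $k$ attains its maximum at $(t,x)$ with $t<t_1$.

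- If $x$ is interior, then $\partial_tk\le0$, $\nabla k=0$ and $\operatorname{Hess}k\preceq0$ there, so $\mathcal Ak\le0$.
- If $x\in\partial D$, then $\langle\gamma,\nabla k\rangle=-\delta\langle\gamma,\nabla\beta\rangle<0$, so $k$ increases along $x-s\gamma$.

Both are impossible, so the maximum is attained at $t_1$. Letting $\delta\downarrow0$ gives $\max h_0\le\max h_1$. The same holds for $-h$, and hence $\operatorname{osc}h_0\le\operatorname{osc}h_1$. ∎

**Remark 1** (Other boundary conventions). The comparison step in [1] presupposes that an inequality $\varphi_1\le c\tilde\varphi_1$ persists on $\partial D$ at earlier times. If this is assumed in place of our boundary condition, the proof works with $\beta=0$. Indeed, $h\le\max h_1$ then holds on $\partial D$, and only interior maxima need to be excluded.

### B. The Forward Map $\mathcal F_\varphi$

**Proposition 2** (Changing the input). *For every $\varphi\in V$, $\ \kappa_{\rm H}(\mathcal F_\varphi)\le\frac{M-m}{M+m}$.*

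*Proof.* Let $d:=d_{\rm H}(u,\tilde u)$. After rescaling $\tilde u$, we may write $\tilde u=ue^{dz}$ with $0\le z\le1$. For $s\in[0,d]$, put $u_s:=ue^{sz}$, $a:=\int_Dzu_s$ and $b:=\int_D(1-z)u_s$. By B1,

$$\partial_s\log\mathcal F_\varphi u_s=\frac{\mathcal F_\varphi(zu_s)}{\mathcal F_\varphi(zu_s)+\mathcal F_\varphi((1-z)u_s)}\in\Big[\frac{ma}{ma+Mb},\ \frac{Ma}{Ma+mb}\Big].$$

This interval does not depend on $x$, and its length is

$$\frac{(M^2-m^2)\,ab}{(M+m)^2ab+Mm(a-b)^2}\le\frac{M-m}{M+m}.$$

Integrating over $s\in[0,d]$ confines $\log(\mathcal F_\varphi\tilde u/\mathcal F_\varphi u)$ to an interval of length at most $\frac{M-m}{M+m}\,d$. ∎

**Proposition 3** (Changing the memory). *For every $\varphi\in V$, $\ d_{\rm H}(\mathcal F_\varphi v,\mathcal F_{\varphi^*}v)\le2\log(1+\alpha)$.*

*Proof.* Apply (6) to $w=\widehat\varphi^*$. With $h:=\log(\varphi/\varphi^*)$, the source $R=(\mathcal L_{\varphi^*}-\mathcal L_\varphi)\widehat\varphi^*$ is

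$$R=\langle\nabla\widehat\varphi^*,W\nabla h\rangle+\widehat\varphi^*\Big(\langle\nabla\cdot W,\nabla h\rangle+\langle W,\operatorname{Hess}h\rangle+\tfrac12\langle\nabla\log(\varphi\varphi^*),W\nabla h\rangle\Big).$$

By B3–B5, $\|R\|_\infty\le(A_1c_1\|W\|_\infty+A_0Z)\|v\|_\infty$. So B2 and (8) give

$$|\mathcal F_{\varphi^*}v-\mathcal F_\varphi v|\le\alpha\,m\int_Dv .$$

By B1, both $\mathcal F_{\varphi^*}v$ and $\mathcal F_\varphi v$ are at least $m\int_Dv$. Each is therefore at most $1+\alpha$ times the other. ∎

### C. Local Stability

Let $\kappa_{\mathcal B}\in[0,1]$ be any constant such that $d_{\rm H}(\varphi_0,\varphi_0^*)\le\kappa_{\mathcal B}\,d_{\rm H}(\varphi_1,\varphi_1^*)$ for all $\varphi\in V$. By Proposition 1, the value $1$ always qualifies. Let $\kappa_{\mathcal F}^*:=\sup_{\varphi\in V}\kappa_{\rm H}(\mathcal F_\varphi)$. By Proposition 2, $\kappa:=\kappa_{\mathcal B}\kappa_{\mathcal F}^*<1$. Set

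$$r_*:=\frac{2\log(1+\alpha)}{1-\kappa}.$$

**Theorem 1.** *Assume B1–B5 and let $r\ge r_*$. Suppose that $\varphi_1^{(1)}\in B_r(\varphi_1^*)$, and that each iterate of (7) which lies in $B_r(\varphi_1^*)$ has its trajectory in $V$. Then $d_j:=d_{\rm H}(\varphi_1^{(j)},\varphi_1^*)$ satisfies*

$$d_j\le\kappa^{j-1}d_1+(1-\kappa^{j-1})\,r_*\qquad\forall j\ge1 .\tag{9}$$

*In particular, all iterates lie in $B_r(\varphi_1^*)$, and $\limsup_{j\to\infty}d_j\le r_*$.*

*Proof.* The case $j=1$ is trivial. If (9) holds for $j$, then $d_j\le r$, so the trajectory $\varphi$ of $\varphi_1^{(j)}$ lies in $V$. Using (2), the triangle inequality and Proposition 3,

$$
\begin{aligned}
d_{j+1}&=d_{\rm H}\big(\mathcal F_\varphi(\rho_0/\varphi_0),\mathcal F_{\varphi^*}v\big)\\
&\le\kappa_{\mathcal F}^*\,d_{\rm H}(\varphi_0,\varphi_0^*)+d_{\rm H}(\mathcal F_\varphi v,\mathcal F_{\varphi^*}v)\\
&\le\kappa d_j+(1-\kappa)r_* .
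\end{aligned}
$$

This gives (9) for $j+1$. ∎

**Corollary 2** ([1, Theorem 4]). *Assume B1–B5 and $\alpha<1$, and let $\varepsilon:=\log\frac{1+\alpha}{1-\alpha}$. Let $r\ge\varepsilon/(1-\kappa_{\mathcal B}\kappa_{\mathcal F}^*)$, and suppose that every point of $B_r(\varphi_1^*)$, or merely every iterate in it, has its trajectory in $V$. Then iterates started in $B_r(\varphi_1^*)$ stay there, and*

$$\limsup_{j\to\infty}d_{\rm H}(\varphi_1^{(j)},\varphi_1^*)\le\frac{\varepsilon}{1-\kappa_{\mathcal B}\kappa_{\mathcal F}^*}.$$

*Proof.* Since $1+\alpha\le(1-\alpha)^{-1}$, we have $2\log(1+\alpha)\le\varepsilon$. Apply Theorem 1. ∎

**Remark 2** (Comparison with the printed statement). Our wording differs from [1] in three places.

1. The asymptotic bound in [1] is written with $\lim$. Its proof bounds the upper limit, and the discussion there interprets the result as convergence to a ball. We therefore write $\limsup$.
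2. The second derivative in B3 is described in [1] as a Laplacian. The estimate made from it there requires $|\langle W,\operatorname{Hess}h\rangle|\le c_2\|W\|_\infty$, so we state B3 with the Hessian. That inequality is our only use of $c_2$.
3. In [1], *every* point of a ball of radius $r>0$ must have its trajectory in $V$. This conflicts with the gradient bound in B3. Let $0\le\chi\le1$ be a smooth interior cutoff equal to $1$ on an open set. The functions $\varphi_1^*\exp(\frac r2\chi\sin Nx_1)$ all lie in $B_r(\varphi_1^*)$, yet they force $c_1\ge rN/2$ for all large $N$.

By item 3, the literal statement, with $\lim$ and the Laplacian, is also true, but vacuously. The substance of the result is the version that constrains only the iterates, which is the one proved above.

## V. An Explicit Example

The hypotheses of Theorem 1 can hold with mismatched channels. Take the periodic box $D=[0,2\pi]^2$, the horizon $[0,1]$, uniform densities $\rho_0=\rho_1$, and

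$$f=0,\qquad q=0,\qquad \lambda=1,\qquad g=(0,1)^\top,\qquad \sigma=I .$$

Then $W=\operatorname{diag}(-1,0)$, as in [1, Sec. V]. For $\theta\in\mathbb R$, the function $\psi=\theta e^{(t-1)/2}\sin x_1$ solves (5), so $\varphi^\theta:=e^\psi$ is a trajectory. With primes denoting $\partial_{x_1}$,

$$\mathcal L_{\varphi^\theta}w=\tfrac12\Delta w+\psi'w'+\big(\psi''+\tfrac12\psi'^2\big)w .$$

Since $\partial_t\psi=-\frac12\psi''$, it follows that

$$\varphi^\theta\,(\partial_t-\mathcal L_{\varphi^\theta})w=(\partial_t-\tfrac12\Delta)(\varphi^\theta w).$$

Heat flow preserves the uniform density, so every $\varphi_1^\theta$ is a fixed point of $\mathcal T$. Moreover, if $G_t$ is the periodic heat kernel, then

$$\Gamma_{\varphi^\theta}(1,x,t,y)=G_{1-t}(x-y)\,\varphi^\theta(t,y)/\varphi^\theta(1,x).$$

Choose $\varphi^*=1$ and $V=\{\varphi^\theta:|\theta|\le\delta\}$ with $\delta>0$. Then B1–B5 hold with

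$$m=e^{-2\delta}\min G_1,\quad M=e^{2\delta}\max G_1,\quad \ell=e^{2\delta},\quad c_1=c_2=c_3=\delta,\quad A_0=1,\quad A_1=0 .$$

Hence $r_*=O(\delta)$ as $\delta\downarrow0$. Theorem 1 applies, with $r=\max\{r_*,2\delta\}$, to the recursion started at $\varphi_1^\delta$, for which $d_j=2\delta$ for all $j$. So $r_*$ has the correct order here and cannot be replaced by zero. Along this orbit $q_\varphi+q/\lambda=-\frac12\psi'^2<0$ almost everywhere, so the sign condition of [1] fails.

## VI. Conclusions

Local stability of Sinkhorn with memory follows from a linear maximum principle, one differentiation under the integral sign, and Duhamel's formula. Neither the sign condition on the reaction rate nor the restriction $\alpha<1$ is needed. As in [1], the fixed point and the bounds B1–B5 are assumed. Deriving these bounds along the iterates from the problem data is a separate question that we do not address.
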